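\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Covers Determine the Price of the General Part\\ in Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mualem, Tukan and Feldman studied the maximization of non-monotone DR-submodular functions over the sum of a general convex body $N$ and a down-closed convex body $D$. Their guarantee, like the earlier ones for general convex sets, is proportional to $1-m$, where $m$ is the smallest $\ell_\infty$ norm of a point of $N$. Hardness was known only for specially constructed bodies. We determine the approximability of this problem for \emph{every} body $N$ and \emph{every} query budget $Q$, up to a factor of $4+\eps$ in the ratio and a polynomial factor in the budget. The answer is a geometric quantity $\rho_Q(N)$ that measures how well $Q$ points can cover $N$. A ratio of $(1/4-\eps)\rho_Q(N)$ is attainable for all $D$, offline and online, while for some $D$ no algorithm exceeds $(1+\eps)\rho_Q(N)$, even if it knows the constraint. As applications, we obtain a polynomial time $\Omega(1/\sqrt r)$-approximation whenever $N$ is given by $r$ vertices or $r$ inequalities, regardless of $m$, and we show that the optimal ratio for an arbitrary convex subset of $[0,1]^n$ given by an oracle is $\Theta(1/\sqrt n)$.
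\end{abstract}

\section{Introduction}

DR-submodular functions are the continuous counterpart of submodular set functions. They appear as relaxations of discrete problems, and also directly in summarization, revenue maximization and probabilistic inference~\cite{BLKB,BMBK}. How well a non-negative, non-monotone function of this kind can be maximized over a convex set $K\subseteq[0,1]^n$ depends sharply on the shape of $K$. If $K$ is down-closed, a constant ratio is possible, and the optimal constant has recently been characterized~\cite{CGLSZ}. If $K$ also imposes lower bounds, as fairness and coverage requirements do, then in general no constant ratio is possible~\cite{Von}.

The positive results for general convex sets are stated in terms of $m=\min_{x\in K}\|x\|_\infty$, a parameter introduced by D\"urr et al.~\cite{Durr}. Du~\cite{Du} obtained the ratio $(1-m)/4$ in polynomial time. Mualem and Feldman~\cite{MF} obtained it online, and constructed for each $m$ polytopes on which it cannot be improved. Mualem, Tukan and Feldman~\cite{MTF} then looked for a finer description of the range between down-closed and general constraints. They wrote
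\[
K=(N+D)\cap[0,1]^n
\]
for a general convex body $N$ and a down-closed convex body $D$, and proved a guarantee that grows from $(1-m)/4$ to $(1-m)/e$ as more of the optimal value moves into $D$.

In this guarantee the shape of $N$ still enters only through $1-m$. This leaves open the basic question raised by the decomposition: \emph{how much does a given general part $N$ cost?} The known algorithms promise nothing when $m=1$, and the known hardness results concern only the bodies built for their proofs.

\paragraph{Our contribution}
We answer this question for every $N$. Let $\bar x=\one-x$ be the \emph{slack} of $x$, and let $\wedge$ and $\vee$ denote coordinate-wise minimum and maximum.

\begin{definition}\label{def:cover}
For $\rho\in[0,1]$, a finite set $C\subseteq N$ is a \emph{$\rho$-cover} of $N$ if for every $q\in N$ there is a distribution $\lambda$ over $C$ such that
\[
\E_{c\sim\lambda}[\,\bar c\wedge\bar q\,]\ \ge\ \rho\,\bar q .
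\]
The points of $C$ are called \emph{anchors}. We denote by $\rho_Q(N)$ the largest $\rho$ for which $N$ has a $\rho$-cover with at most $Q$ anchors.
\end{definition}

The maximum exists by compactness. Our results are the following.
\begin{itemize}
\item Given a $\rho$-cover $C$ of $N$, a ratio of $(1/4-\eps)\rho$ is attainable for every $D$ with $|C|\cdot\poly(n/\eps)$ queries (Theorem~\ref{thm:offline}). Online, the ratio $\rho/4$ is attainable with square-root regret (Theorem~\ref{thm:online}).
\item Our main result is a converse that holds for every $N$ and every $Q$ (Theorem~\ref{thm:hard}). There is a down-closed polytope $D$, on polynomially many additional coordinates, for which $Q$ value and gradient queries cannot give a ratio above $(1+\eps)\rho_{Q\cdot\poly(n/\eps)}(N)$. Thus, a family of general parts admits an $\Omega(\alpha)$-approximation for all $D$ with polynomially many queries \emph{if and only if} it has $\Omega(\alpha)$-covers of polynomial size.
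\item If $N$ is given by $r$ vertices or $r$ inequalities, or varies in only $r$ coordinates, then an $\Omega(1/\sqrt r)$-cover can be found in polynomial time (Theorem~\ref{thm:rank}). The resulting ratio interpolates between a constant for down-closed sets and $1/(12\sqrt n)$ for arbitrary convex sets. The latter is optimal up to a constant factor when the constraint is given by an oracle.
\end{itemize}

The characterization concerns a fixed $N$ and the worst $D$. It is a statement about queries: a cover is chosen before the objective is seen, and we do not claim that the best cover of an arbitrary $N$ is easy to compute.

\subsection{Related work}

\paragraph{Offline DR-submodular optimization.}
For down-closed sets, the ratio $1/e$ of Bian et al.~\cite{BLKB} was raised to $0.401$~\cite{BF}, then to $4/9$~\cite{AL}, and then to $2\sqrt3-3$~\cite{AD}. Chen et al.~\cite{CGLSZ} expressed the optimal ratio as the value of a variational problem. Aggarwal and Lu~\cite{AL} also studied how the ratio depends on the extent of a down-closed set along the diagonal. These works and~\cite{MTF} optimize constants, whereas we determine the order of magnitude of the ratio, which can be anywhere between a constant and $n^{-1/2}$. The hardness results of~\cite{Von,MF,AL,CGLSZ} use the symmetry gap method or variants of it, and so choose the entire constraint to be highly symmetric. Ours must work with an $N$ that has no symmetry. Families of points chosen independently of the objective also appear in the work on universal sets~\cite{CUV,AUV}. There, they are the final candidates for an unconstrained problem, while anchors are only starting points.

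\paragraph{Online DR-submodular optimization.}
The online algorithms of~\cite{MF,MTF} match their offline counterparts. Zhang et al.~\cite{Zhang} and Pedramfar and Aggarwal~\cite{PA} obtained the ratio $(1-m)/4$ through a reduction to online linear optimization. Our algorithm runs this reduction once from every anchor.

\subsection{Paper organization}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:technique} explains the ideas of the proofs. Sections~\ref{sec:offline} and~\ref{sec:online} give the algorithms, and Section~\ref{sec:hard} gives the matching hardness. Section~\ref{sec:apps} estimates $\rho_Q(N)$ in terms of familiar parameters of $N$.

\section{Preliminaries}\label{sec:prelim}

A function $F\colon[0,1]^n\to\R$ is \emph{DR-submodular} if $F(x+\sigma e_i)-F(x)\ge F(y+\sigma e_i)-F(y)$ whenever $x\le y$, $\sigma\ge0$ and all four points lie in the cube. Equivalently~\cite{BMBK}, $F$ is concave in each coordinate and satisfies $F(x)+F(y)\ge F(x\vee y)+F(x\wedge y)$. For twice differentiable $F$, this means that no entry of the Hessian is positive. Such a function is concave on every segment whose endpoints are comparable.

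An \emph{objective} is a non-negative, continuously differentiable DR-submodular function. A \emph{body} is a non-empty compact convex subset of the cube. It is \emph{down-closed} if it contains the box $[\zero,x]$ whenever it contains $x$. We allow $D$ to use more coordinates than $N$, in which case the points of $N$ are padded with zeros.

An \emph{objective query} returns $F(x)$ and $\nabla F(x)$ for any point $x$ of the cube. A \emph{constraint query} maximizes a linear function over $K$. Real arithmetic has unit cost. A randomized algorithm has \emph{ratio} $\alpha$ on a set of instances if on each of them it outputs a point of $K$ of expected value at least $\alpha\cdot\OPT$, where $\OPT=\max_{x\in K}F(x)$.

The next observation shows, in particular, that $\rho_Q$ does not depend on the choice of the decomposition.

\begin{observation}\label{obs:basic}
Every body $N\subseteq[0,1]^n$ has $\rho_1(N)\ge\max\{1-m,1/n\}$. If $K$ is the intersection of $N+D$ with the cube, then every $\rho$-cover of $N$ is a $\rho$-cover of $K$, and $\rho_Q(K)=\rho_Q(N)$.
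\end{observation}
\begin{proof}
A point $c$ with $\|c\|_\infty=m$ has $\bar c\ge(1-m)\bar q$ for all $q$. The average $v$ of $n$ points of $N$ that minimize the $n$ coordinates has $\bar v\ge\bar q/n$ for all $q\in N$. This proves the first claim.

Padding with zeros does not affect covers. We have $N\subseteq K$, and every $o\in K$ dominates some $q\in N$. Write $\bar o_i=\sigma_i\bar q_i$ with $\sigma_i\in[0,1]$. Then $\min\{\bar c_i,\bar o_i\}\ge\sigma_i\min\{\bar c_i,\bar q_i\}$, so a distribution that works for $q$ also works for $o$. Conversely, each anchor of a cover of $K$ can be replaced by a point of $N$ below it.
\end{proof}

\subsection{Known Results for DR-submodular Functions}

The first part of the next lemma appears in~\cite{BLKB}. The second is a continuous form of a lemma of Buchbinder et al.~\cite{BFNS}.

\begin{lemma}\label{lem:known}
Let $F$ be an objective, $o\in[0,1]^n$ and $\rho\in[0,1]$.
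\begin{enumerate}
\item Every $z\in[0,1]^n$ satisfies $\ip{\nabla F(z)}{o-z}\ge F(z\vee o)+F(z\wedge o)-2F(z)$.
\item If $z\in[0,1]^n$ is random and $\E[\bar z\wedge\bar o]\ge\rho\,\bar o$, then $\E[F(z\vee o)]\ge\rho F(o)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, add the concavity inequalities along the segments from $z$ to $z\vee o$ and from $z$ to $z\wedge o$.

For the second, write $(z\vee o)_i=o_i+u_i\bar o_i$, with $u_i=0$ if $o_i=1$. Then $\E[u_i]\le1-\rho$. Given $z$, let $S$ contain each $i$ independently with probability $u_i$. The set function $f(S)=F(o\vee\one_S)$ is non-negative and submodular, and coordinate-wise concavity gives $\E[F(z\vee o)]\ge\E[f(S)]$. Lemma~2.2 of~\cite{BFNS} states that such an $f$ obeys $\E[f(S)]\ge\rho f(\varnothing)$ for any random set $S$ containing each element with probability at most $1-\rho$, independently or not.
\end{proof}

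\subsection{Online Optimization}\label{ssc:online}

In the online problem, an adversary fixes objectives $F_1,\dots,F_L$ with values in $[0,1]$. In step $t$ the algorithm picks a point of $K$, earns its value under $F_t$, and only then may query $F_t$.

An \emph{online linear optimizer} picks $x_t\in K$ and then receives a vector $g_t$, which may depend on $x_t$. It has regret $\mathcal R$ if $\sum_{t=1}^L\ip{g_t}{o-x_t}\le\mathcal R$ for every $o\in K$. Given bounds $\Delta$ on the diameter of $K$ and $G$ on $\|g_t\|_2$, online gradient ascent~\cite{Zin} has regret $O(\Delta G\sqrt L)$ using one projection onto $K$ per step. Online conditional gradient~\cite[Chapter~7]{Hazan} has regret $O(\Delta GL^{3/4})$ using one constraint query per step. Both are deterministic.

\section{Our Technique}\label{sec:technique}

The algorithms for general convex sets maintain a point $z$, and make progress as long as $F(z\vee o)$ is large compared to $F(z)$, where $o$ is optimal. They keep $F(z\vee o)$ large by staying near one point that has slack in all coordinates at once. By Lemma~\ref{lem:known}, less is needed: it is enough that a \emph{random} starting point has slack in each coordinate on average. Its distribution may depend on $o$, since the algorithm can try every point of the support. This leads to Definition~\ref{def:cover}.

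The harder direction is that no algorithm can do substantially better. We first prove a duality statement. If $N$ has no small cover, then there are many candidate objectives, each of them large somewhere on $N$, such that no point of $N$ is good for more than a few of them. The candidates are non-increasing functions, so each is easy to maximize by itself. The role of $D$ is to select among them. We arrange that only one candidate, unknown to the algorithm, can be selected at full strength.

To conceal which one it is, we give every candidate a private set of the new coordinates, and let the objective saturate very early on each such set except the hidden one. Two difficulties arise. There may be exponentially many candidates, so the private sets have to overlap. In addition, an infeasible query could raise many sets together and test all their candidates at once. Both are resolved by a continuous version of the matroid rank functions of Balcan and Harvey~\cite{BH}. The property we add is that a query, including its gradient, is affected by only a short list of the sets.

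\section{Offline Maximization}\label{sec:offline}

In this section we prove the following theorem. By Observation~\ref{obs:basic}, it applies to any cover of the general part of $K$.

\begin{theorem}\label{thm:offline}
There is a randomized algorithm that, given a $\rho$-cover $C$ of a body $K\subseteq[0,1]^n$ and $\eps\in(0,1/4)$, uses $|C|\cdot\poly(n/\eps)$ time and queries, and has ratio $(1/4-\eps)\rho$ for all objectives.
\end{theorem}

A single anchor of minimum $\ell_\infty$ norm recovers the ratio of~\cite{Du}. Hence, by the hardness result of~\cite{MF}, the constant $1/4$ cannot be increased.

We describe the algorithm for a sequence of objectives $F_1,\dots,F_L$, so that it can be reused in Section~\ref{sec:online}. Offline, all of them are equal to $F$.

\medskip\noindent\textbf{Algorithm 1 (Ascent from a Cover).} Create an online linear optimizer $\mathcal E_c$ over $K$ for each $c\in C$. In every step $t\in[L]$, do the following for each $c\in C$.
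\begin{enumerate}
\item Let $x_{c,t}$ be the point picked by $\mathcal E_c$, and let $u_{c,t}=(c+x_{c,t})/2$.
\item Draw $s\in[0,1/2]$ with density $\frac23(1-s)^{-3}$, and pass $\nabla F_t((1-s)c+sx_{c,t})$ to $\mathcal E_c$.
\end{enumerate}

The points $u_{c,t}$ belong to $K$ by convexity. The first half of the next proof follows~\cite{Zhang,PA}.

\begin{lemma}\label{lem:ascent}
If the optimizers have regret $\mathcal R$, then for every $o\in K$,
\[
\max_{c\in C}\ \sum_{t=1}^L\E[F_t(u_{c,t})]\ \ge\ \frac\rho4\sum_{t=1}^LF_t(o)-\frac38\mathcal R .
\]
\end{lemma}
\begin{proof}
Fix $t$. Let $z_c(s)=(1-s)c+sx_{c,t}$ and $f_c(s)=F_t(z_c(s))$. Since $o-z_c(s)=(o-x_{c,t})+(1-s)(x_{c,t}-c)$, the first part of Lemma~\ref{lem:known} gives
\[
\ip{\nabla F_t(z_c(s))}{o-x_{c,t}}+(1-s)f_c'(s)+2f_c(s)\ \ge\ F_t(z_c(s)\vee o).
\]
After multiplication by $(1-s)^{-3}$, the last two terms on the left become the derivative of $(1-s)^{-2}f_c(s)$. Integrating over $[0,1/2]$ and using $f_c(0)\ge0$ yields
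\begin{equation}\label{eq:linear}
\int_0^{1/2}\frac{\ip{\nabla F_t(z_c(s))}{o-x_{c,t}}}{(1-s)^3}\,ds+4F_t(u_{c,t})\ \ge\ \int_0^{1/2}\frac{F_t(z_c(s)\vee o)}{(1-s)^3}\,ds .
\end{equation}
Given $x_{c,t}$, the first integral is $3/2$ times the expected contribution of step $t$ to the regret of $\mathcal E_c$ against $o$. Its expected sum over $t$ is therefore at most $\frac32\mathcal R$.

Let $\lambda$ be the distribution that the cover provides for $o$. The slack of $z_c(s)$ is at least $(1-s)\bar c$, and hence $\E_{c\sim\lambda}[\bar z_c(s)\wedge\bar o]\ge(1-s)\rho\,\bar o$. By the second part of Lemma~\ref{lem:known}, the average over $\lambda$ of the right side of~\eqref{eq:linear} is at least
\[
\rho F_t(o)\int_0^{1/2}(1-s)^{-2}\,ds=\rho F_t(o).
\]
The lemma follows by averaging~\eqref{eq:linear} over $\lambda$, summing over $t$ and taking expectations.
\end{proof}

It remains to make the regret small relative to $\OPT$, without assuming any bound on the gradients.

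\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Minimize and maximize each coordinate over $K$. Let $\Delta_i$ be the width of $K$ in coordinate $i$, and let $v$ be the average of the $2n$ points found. In coordinate $i$, the point $v$ is at distance at least $\Delta_i/(2n)$ from both ends of the bounding box of $K$. The set $\{v\}$ is a $1/(2n)$-cover, so after adding $v$ to $C$ we may assume $\rho\ge1/(2n)$.

Let $o$ be optimal and $\sigma=1/(2n)$. The position of $v$ allows us to write $o\vee v=\sigma o+(1-\sigma)y$ and $v=\sigma(o\vee v)+(1-\sigma)y'$ for points $y\ge o$ and $y'\le o\vee v$ of the bounding box. Concavity and non-negativity then give
\[
F(v)\le\OPT\le4n^2F(v).
\]
In particular, we may assume $F(v)>0$.

Replace each anchor $c$ by $(1-\eps)c+\eps v$, which leaves a $(1-\eps)\rho$-cover. Now every point $z$ at which Algorithm~1 takes a gradient belongs to $K$, and the points $z\pm\gamma\Delta_ie_i$ lie in the cube for $\gamma=\eps/(4n)$. From
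$0\le F(z\pm\gamma\Delta_ie_i)\le F(z)\pm\gamma\Delta_i\partial_iF(z)$
we get
\[
\Delta_i|\partial_iF(z)|\le\OPT/\gamma\le16n^3F(v)/\eps .
\]
Run online conditional gradient in the coordinates $x_i/\Delta_i$, omitting those with $\Delta_i=0$. In these coordinates the diameter is at most $\sqrt n$, and the gradients have norm at most $16n^{3.5}F(v)/\eps$. Thus $\mathcal R=O(n^4L^{3/4}\OPT/\eps)$, and some $L=\poly(n/\eps)$ makes $\mathcal R/L\le\eps\,\OPT/(2n)\le\eps\rho\,\OPT$. By Lemma~\ref{lem:ascent}, the best of the points $u_{c,t}$ has expected value at least $(\frac{1-\eps}4-\frac{3\eps}8)\rho\,\OPT\ge(\frac14-\eps)\rho\,\OPT$.
\end{proof}

\section{Online Maximization}\label{sec:online}

Since the anchors do not depend on the objective, the same ratio is available online.

\begin{theorem}\label{thm:online}
Let $C$ be a $\rho$-cover of a body $K$ of diameter $\Delta$, and suppose that $\|\nabla F_t\|_2\le G$ on $K$ for all $t$. There is an online algorithm that makes $O(|C|)$ objective queries and projections per step, and whose points $p_1,\dots,p_L\in K$ satisfy
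\[
\sum_{t=1}^L\E[F_t(p_t)]\ \ge\ \frac\rho4\max_{o\in K}\sum_{t=1}^LF_t(o)-O\big(\Delta G\sqrt L+\sqrt{L\ln|C|}\big).
\]
\end{theorem}
\begin{proof}
Run Algorithm~1 with online gradient ascent. The points $u_{c,t}$ are determined before $F_t$ is queried. Treat the anchors as experts with rewards $F_t(u_{c,t})\in[0,1]$, and choose $p_t$ among the points $u_{c,t}$ using Hedge~\cite{FS}. This loses $O(\sqrt{L\ln|C|})$ against the best anchor, and Lemma~\ref{lem:ascent} completes the proof.
\end{proof}

\section{Inapproximability}\label{sec:hard}

In this section we prove our main result. The polynomials in its statement do not depend on $N$ or $Q$.

\begin{theorem}\label{thm:hard}
Let $N\subseteq[0,1]^n$ be any body, let $Q\ge1$ be an integer, and let $\eps\in(0,1)$. For some $Q'=Q\cdot\poly(n/\eps)$, no randomized algorithm has a ratio above $(1+\eps)\rho_{Q'}(N)$ in either of the following settings, both of dimension $\poly(n/\eps)$.
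\begin{enumerate}
\item The constraint is $N+D$ for a certain down-closed polytope $D$. The algorithm knows $N$ and $D$, and makes at most $Q$ objective queries.
\item The objective is a certain function $F$. The algorithm knows $N$ and $F$, and makes at most $Q$ linear optimization or separation queries to an unknown down-closed body $D$.
\end{enumerate}
\end{theorem}

In both settings $D=\{\zero\}\times D'$ uses only new coordinates, so that $N+D=N\times D'$. The objectives are infinitely differentiable, and they are non-increasing in the coordinates of $N$. Hence, the down-closed part of the optimal solution is by itself worth at least $\OPT$, which is the most favorable case for the guarantee of~\cite{MTF}.

\subsection{Bodies Without Small Covers Have Large Packings}

\begin{definition}
An \emph{$(M,\ell,\theta,\eps)$-packing} of $N$ consists of a finite set $E$, a map $\phi\colon[0,1]^n\to[0,1]^E$ whose components are $C^\infty$, non-increasing and DR-submodular, and probability vectors $w_1,\dots,w_M$ on $E$ with the following properties. Say that $x$ \emph{hits} $w$ if $\ip w{\phi(x)}>\theta$.
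\begin{enumerate}
\item[(P1)] For each $a\in[M]$, some $x\in N$ has $\ip{w_a}{\phi(x)}\ge1-\eps$.
\item[(P2)] Each $x\in N$ hits $w_a$ for at most $\ell$ indices $a$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:packing}
Let $N\ne\{\one\}$, let $k\ge2$ be an integer, and put $\eps=1/k$, $h=kn$ and $P=7h^4$. For every integer $M\ge2$, the body $N$ has an $(M,P,\theta,\eps)$-packing with $|E|\le P$ and $\theta=(1-\eps)^{-3}\rho_{PM}(N)$. Moreover, if $\theta<1-\eps$, then $M\le2^P$.
\end{lemma}
\begin{proof}
Let $\mu_i=\max_{x\in N}\bar x_i$, $I=\{i:\mu_i>0\}$ and $E=I\times[h]$. For $e=(i,j)$ define
\[
\tau_e=j\mu_i/h,\qquad \phi_e(x)=\psi(\bar x_i/\tau_e),\qquad\text{where }\psi(u)=u(1+u^k)^{-1/k}.
\]
Since $\psi'(u)=(1+u^k)^{-1-1/k}$, the function $\psi$ is increasing and concave on $[0,\infty)$. Thus, $\phi_e$ is non-increasing and DR-submodular. Also, $\psi(u)\le\min\{1,u\}$ and $\psi(1)=2^{-1/k}\ge1-\eps$.

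Let $W$ be the set of probability vectors on $E$ that satisfy (P1) and whose entries are multiples of $1/h$. Then $|E|\le h^2$ and $|W|\le|E|^h\le2^{2h^2}$.

\emph{Step 1: a finite set $C\subseteq N$ that hits every vector of $W$ is a $(1-\eps)^2\theta$-cover.}
Fix $q\in N$. Take $v\in N$ with $\bar v_i\ge\mu_i/n$ for all $i$, as in Observation~\ref{obs:basic}, and let $q'=(1-\eps)q+\eps v$. Then $\bar q'_i\ge(1-\eps)\bar q_i+\mu_i/h$. So for each $i\in I$ there is an element $e(i)\in\{i\}\times[h]$ with
\[
(1-\eps)\bar q_i\ \le\ \tau_{e(i)}\ \le\ \bar q'_i .
\]
Let $\pi$ be any probability vector supported on these elements. Since $\sum_{i\in I}\lfloor(h+n)\pi_{e(i)}\rfloor\ge h$, there is a probability vector $w\le(1+\eps)\pi$ whose entries are multiples of $1/h$. The point $q'$ shows that $w\in W$. Hence, some $c\in C$ has $\ip\pi{\phi(c)}\ge\theta/(1+\eps)\ge(1-\eps)\theta$.

By the minimax theorem, there is a distribution $\lambda$ over $C$ with $\E_{c\sim\lambda}[\phi_{e(i)}(c)]\ge(1-\eps)\theta$ for every $i\in I$. The claim follows because
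\[
\min\{\bar c_i,\bar q_i\}\ \ge\ (1-\eps)\,\bar q_i\min\{1,\bar c_i/\tau_{e(i)}\}\ \ge\ (1-\eps)\,\bar q_i\,\phi_{e(i)}(c)
\]
for $i\in I$, and $\bar q_i=0$ for $i\notin I$.

\emph{Step 2: there is a non-empty $W'\subseteq W$ of which each $x\in N$ hits at most a $1/M$ fraction.}
Otherwise, we could repeatedly choose a point that hits more than a $1/M$ fraction of the vectors not yet hit. As $|W|(1-1/M)^{PM}<1$, at most $PM$ points would hit all of $W$. This contradicts Step~1, since $(1-\eps)^2\theta>\rho_{PM}(N)$.

If $\theta<1-\eps$, then each vector of $W'$ is hit by some point, and so $M\le|W'|\le2^P$.

\emph{Step 3: sampling.}
Draw $w_1,\dots,w_M$ independently and uniformly from $W'$. A fixed $x\in N$ hits more than $P$ of them with probability at most $\binom M{P+1}M^{-P-1}\le2^{-P}$. This event depends on $x$ only through the subset of $W'$ that it hits, which is cut out by a halfspace of $\R^E$. Halfspaces have VC dimension $|E|+1$, so by the Sauer--Shelah lemma there are at most $(|W|+1)^{|E|+1}\le2^{6h^4}<2^P$ such subsets. By the union bound, (P2) holds with positive probability.
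\end{proof}

\subsection{Hiding a Candidate in the Objective}

The next lemma supplies functions that saturate early on all private sets but one. The construction adapts that of Balcan and Harvey~\cite{BH}, and the sets form a Nisan--Wigderson design~\cite{NW}.

\begin{lemma}\label{lem:mask}
Let $M\ge2$ and $1/\delta\ge2$ be integers. There are a set $U$ of size $\poly(\delta^{-1}\log M)$, subsets $S_1,\dots,S_M\subseteq U$, and $C^\infty$ non-decreasing DR-submodular functions $g_0,g_1,\dots,g_M\colon[0,1]^U\to[0,1]$ such that:
\begin{enumerate}
\item $g_0(\sum_a\lambda_a\one_{S_a})\le\delta+\sum_a\min\{\lambda_a,\delta\}$ whenever $\lambda_a\ge0$ and $\sum_a\lambda_a\le1$;
\item $g_a(\lambda\one_{S_a})\ge(1-\delta)\lambda$ for all $a\in[M]$ and $\lambda\in[0,1]$;
\item at each point $y$, the functions $g_a$ and $g_0$ have the same value and gradient for all but at most $4/\delta$ indices $a\in[M]$.
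\end{enumerate}
\end{lemma}
\begin{proof}
Put $t=\lceil\log_2M\rceil$ and $\kappa=4/\delta$, and take a prime $p\in[8t/\delta^2,16t/\delta^2]$. Let $U=\mathbb F_p^2$, and let $S_1,\dots,S_M$ be the graphs of distinct polynomials of degree less than $t$. Each has $p$ elements, and any two share fewer than $t$. For $J\subseteq[M]$, let $S_J=\bigcup_{a\in J}S_a$ and
\[
\Phi(y,J)=\tfrac1p\|y\vee\one_{S_J}\|_1-(1-\delta)|J| .
\]
As a function of $y\in[0,1]^U$, this is affine, non-decreasing and $p$-Lipschitz in the $\ell_\infty$ norm.

We need two further facts. First,
\begin{equation}\label{eq:sub}
\Phi(y,J)+\Phi(y',J')\ \ge\ \Phi(y\vee y',J\cup J')+\Phi(y\wedge y',J\cap J').
\end{equation}
Indeed, if $b$ and $b'$ are the vectors whose norms appear on the left, then those on the right are $b\vee b'$ and a vector below $b\wedge b'$. Second, for $|J|\le2\kappa$ we have $|S_J|\ge p|J|-t\binom{|J|}2\ge(p-t\kappa)|J|\ge(1-\delta/2)p|J|$. Therefore,
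\begin{equation}\label{eq:expand}
\Phi(y,J)\ge\delta|J|/2\ \text{ if }|J|\le2\kappa,\qquad\text{and so}\qquad\Phi(y,J)>2\ \text{ if }\kappa<|J|\le2\kappa .
\end{equation}

For $a\in\{0,1,\dots,M\}$ define
\[
R_a(y)=\min\{\Phi(y,J):J\subseteq[M]\setminus\{a\},\ |J|\le\kappa\},\qquad r_a=\min\{1,R_a\}.
\]
Each $r_a$ is non-negative, non-decreasing and concave. We claim that $r_a(y)+r_a(y')\ge r_a(y\vee y')+r_a(y\wedge y')$. If one of the terms on the left equals $1$, this follows from monotonicity. Otherwise, apply~\eqref{eq:sub} to minimizers $J$ and $J'$. The set $J\cap J'$ is admissible, and $J\cup J'$ is either admissible or has value above $2$ by~\eqref{eq:expand}. This proves the claim, so $r_a$ is DR-submodular.

Let $\eta=\delta/(2p)$, and let $\xi$ be a random vector with a $C^\infty$ density supported in $[0,1]^U$. Define
\[
g_a(y)=\E\big[r_a((1-\eta)y+\eta\xi)\big].
\]
These functions are $C^\infty$, non-decreasing and DR-submodular. We verify the three properties.

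\emph{Property 1.} The choices $J=\varnothing$ and $J=\{a\}$ give $r_0(\lambda\one_{S_a})\le\min\{\lambda,\delta\}$. A non-negative DR-submodular function is subadditive, and $g_0\le r_0+p\eta\le r_0+\delta$.

\emph{Property 2.} If $a\notin J$ and $|J|\le\kappa$, then $\Phi(\one_{S_a},J)=\Phi(\zero,J\cup\{a\})+1-\delta\ge1-\delta/2$ by~\eqref{eq:expand}. By monotonicity and concavity,
$g_a(\lambda\one_{S_a})\ge(1-\eta)\lambda\,r_a(\one_{S_a})\ge(1-\delta)\lambda$.

\emph{Property 3.} Let $y^-=(1-\eta)y$ and $y^+=y^-+\eta\one$. The value and gradient of $g_a$ at $y$ are integrals of $r_a$ against kernels supported in the box $[y^-,y^+]$. It therefore suffices to show that $r_a=r_0$ on this box for all but $\kappa$ indices. If $R_0(y^-)\ge1$, then all the functions $r_a$ equal $1$ there, because $R_a\ge R_0$.

Otherwise, $R_0(y^+)<1+p\eta<2$. Let $J^*$ attain $R_0(y^+)$. Take any $z$ in the box, and let $J$ attain $R_0(z)$. By~\eqref{eq:expand} and the choice of $J^*$, we have $\Phi(y^+,J\cup J^*)\ge\Phi(y^+,J^*)$. Applying~\eqref{eq:sub} to $(z,J)$ and $(y^+,J^*)$ now gives $\Phi(z,J\cap J^*)\le\Phi(z,J)$. Thus, $R_0(z)$ is attained by a subset of $J^*$, and $R_a(z)=R_0(z)$ for every $a\notin J^*$.
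\end{proof}

\begin{proposition}\label{prop:objective}
Suppose that $N$ has an $(M,\ell,\theta,\eps)$-packing with $M\ge2$, and let $1/\delta\ge2$ be an integer. There is a down-closed polytope $D'$ in dimension $|E|\cdot\poly(\delta^{-1}\log M)$ such that every algorithm for the constraint $N\times D'$ that makes at most $Q$ objective queries has ratio at most
\[
\frac{\theta+(\ell+1)|E|\delta}{(1-\eps)(1-\delta)}+\frac{4(Q+1)|E|}{\delta M}.
\]
\end{proposition}
\begin{proof}
The new coordinates form a vector $y=(y_e)_{e\in E}$ with blocks $y_e\in[0,1]^U$. Let $d_a$ be the vector whose block $e$ is $w_{a,e}\one_{S_a}$, and let $D'$ be the down-closure of $\conv\{d_1,\dots,d_M\}$. For $a\in\{0,1,\dots,M\}$ define
\[
F_a(x,y)=\sum_{e\in E}\phi_e(x)\,g_a(y_e).
\]
In each term, the two factors are non-negative, DR-submodular and depend on disjoint variables. One is non-increasing and the other is non-decreasing. Hence, no second derivative is positive, and $F_a$ is an objective. For $a\ge1$, combining $y=d_a$ with the point given by (P1) shows that the optimum of $F_a$ is at least $(1-\eps)(1-\delta)$.

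In contrast, $F_0$ is small on the whole constraint. Let $x\in N$ and $y\le\sum_a\lambda_ad_a$ for a probability vector $\lambda$. By Property~1 of Lemma~\ref{lem:mask},
\[
F_0(x,y)\ \le\ |E|\delta+\sum_{a=1}^M\sum_{e\in E}\phi_e(x)\min\{\lambda_aw_{a,e},\delta\}\ \le\ |E|\delta+\ell|E|\delta+\theta .
\]
Here, the inner sum is at most $|E|\delta$ if $x$ hits $w_a$, and at most $\lambda_a\theta$ otherwise.

Fix the random bits of the algorithm, run it on $F_0$, and regard its output as one more query. By Property~3, all the answers are the same under $F_a$ for all but $4(Q+1)|E|/\delta$ indices $a$. For each of the remaining indices, the algorithm has the same output on $F_a$, and this output has the same value as under $F_0$. So the fraction of the optimum that it obtains, averaged over $a\in[M]$, is at most the stated bound. This remains true after averaging over the random bits, and hence it holds in expectation for some $a$.
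\end{proof}

\subsection{Hiding a Candidate in the Constraint}

When $D$ is unknown, the candidate can be hidden as an extra vertex, in the manner of the oracle lower bounds for the diameter of a convex body~\cite{Brieden}.

\begin{proposition}\label{prop:constraint}
Suppose that $N$ has an $(M,\ell,\theta,\eps)$-packing, and let $F(x,y)=\ip y{\phi(x)}$. Every algorithm that maximizes $F$ over $N\times D'$ using at most $Q$ linear optimization or separation queries to an unknown down-closed body $D'\subseteq[0,1]^E$ has ratio at most
\[
\frac\theta{1-\eps}+\frac{(Q+1)(|E|+1)\ell}M .
\]
\end{proposition}
\begin{proof}
As in the previous proof, $F$ is an objective. Consider the down-closed bodies
\[
D_0=\{y\in[0,1]^E:\ip y{\phi(x)}\le\theta\text{ for all }x\in N\},\qquad D_a=\conv(D_0\cup[\zero,w_a]).
\]
By (P1), the optimum over $N\times D_a$ is at least $1-\eps$ for $a\in[M]$. Fix oracles for $D_0$, where the separation oracle rejects a point by returning a defining inequality that it violates. Let the oracles for $D_a$ give the same answers whenever these are valid for $D_a$.

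By (P2), an answer to a separation query is invalid for at most $\ell$ indices $a$. An answer to a linear query $g$ is invalid for $D_a$ only if $\ip{g\vee\zero}{w_a}>\max_{y\in D_0}\ip{g\vee\zero}y$. The convex hull $H$ of all such vectors $w_a$ is disjoint from $D_0$. So the compact convex sets $\{y\in H:\ip y{\phi(x)}\le\theta\}$, for $x\in N$, have an empty intersection. By Helly's theorem, the same is true of some $|E|+1$ of them. Each $w_a\in H$ is then hit by one of $|E|+1$ points, and so the answer is invalid for at most $(|E|+1)\ell$ indices.

Fix the random bits and run the algorithm on $D_0$, obtaining an output $(x,y)$. Discard the indices for which some answer was invalid, and the at most $\ell$ indices for which $x$ hits $w_a$. For each remaining $a$, the output on $D_a$ is the same, and $F(x,\cdot)\le\theta$ on all of $D_a$. Averaging as before completes the proof.
\end{proof}

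We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It suffices to prove the bound $(1+O(\eps))\rho_{Q'}(N)$ for $\eps=1/k$, where $k\ge2$ is an integer. If $N=\{\one\}$, then $\rho_{Q'}(N)=1$ and there is nothing to prove. Otherwise, with $h$ and $P$ as in Lemma~\ref{lem:packing}, let
\[
1/\delta=hP(P+1),\qquad M=4hP(Q+1)/\delta,\qquad Q'=PM,
\]
and take the packing given by that lemma. If $\theta\ge1-\eps$, then $\rho_{Q'}(N)\ge(1-\eps)^4$, and the bound is again trivial. So assume $\theta<1-\eps$. Then $\log_2M\le P$, and the instances of Propositions~\ref{prop:objective} and~\ref{prop:constraint} have dimension $\poly(n/\eps)$. Both propositions bound the ratio by
\[
\frac{\theta+1/h}{(1-\eps)^2}+\frac1h .
\]
This is $(1+O(\eps))\rho_{Q'}(N)$, since $\theta=(1-\eps)^{-3}\rho_{Q'}(N)$, and $1/h=\eps/n\le\eps\rho_{Q'}(N)$ by Observation~\ref{obs:basic}.
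\end{proof}

\section{Applications}\label{sec:apps}

Theorems~\ref{thm:offline} and~\ref{thm:hard} turn questions about approximability into questions about the geometry of $N$. We treat three of them.

\subsection{General Parts with a Short Description}

The \emph{slack rank} of $N$ is the least $r\ge1$ such that $\{\bar x:x\in N\}=AY$ for a non-negative $n\times r$ matrix $A$ and a compact convex set $Y\subseteq\R_{\ge0}^r$. It is always at most $n$, and it equals $1$ when $N$ is a point. If $N$ has $r$ vertices, it is at most $r$. It is at most $r+1$ if $N$ varies in only $r$ coordinates, or if $N$ is an affine image of a polytope with $r$ inequalities. In the last case, Farkas' lemma expresses each $\bar x_i$ as a non-negative combination of the constant $1$ and the slacks of these inequalities.

\begin{theorem}\label{thm:rank}
A body $N$ of slack rank $r$ has a $1/\sqrt{8r}$-cover with $r+1$ anchors, which can be found from $A$ using $O(r\log(2r))$ linear optimizations over $Y$. Hence, the ratio $1/(12\sqrt r)$ is attainable in polynomial time for every $D$.

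Conversely, for every integer $k\ge1$ and every large enough $r$, there is a body $N$ on at most $r$ coordinates for which $r^k$ queries give a ratio of only $O(k/\sqrt r)$. This holds for objective queries with a known $D$ in dimension $\poly(r)$, and for constraint queries with a known quadratic objective in dimension at most $2r$.
\end{theorem}

Every body $K$ has the decomposition $N=K$, $D=\{\zero\}$. Thus, \emph{the best ratio attainable in polynomial time over arbitrary convex sets given by an oracle is $\Theta(1/\sqrt n)$}, where the constant in the upper bound depends on the degree of the polynomial. By Theorem~\ref{thm:online}, the same ratios are attainable online.

\begin{proof}
Ignore the coordinates that vanish on all of $Y$. Let $y^{(j)}\in Y$ maximize coordinate $j$. We first find an approximately proportionally fair point~\cite{Kelly}, namely $z\in Y$ with
\[
\textstyle\sum_jy_j/z_j\le2r\qquad\text{for all }y\in Y.
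\]
Start from the average of the points $y^{(j)}$, for which $\prod_jz_j$ is within a factor of $r^r$ of its maximum over $Y$. While some $y$ violates the condition, replace $z$ by $(2rz+y)/(2r+1)$. This multiplies $\prod_jz_j$ by at least
\[
\Big(1+\frac1{2r}\Big)^{-r}\Big(1+\frac1{2r}\sum_j\frac{y_j}{z_j}\Big)\ \ge\ 2e^{-1/2}\ >\ 1.2 ,
\]
so the process stops after $O(r\log(2r))$ steps.

For $y\in Y$, the set $H=\{j:y_j>\sqrt{2r}\,z_j\}$ has size at most $\sqrt{2r}$, and
\[
\sqrt{2r}\,(z\wedge y)+\sum_{j\in H}(y^{(j)}\wedge y)\ \ge\ y .
\]
The coefficients on the left add up to at most $\sqrt{8r}$. Since $(Ay')\wedge(Ay)\ge A(y'\wedge y)$ for all $y'$, the points $\one-Az$ and $\one-Ay^{(j)}$ form the required cover. Theorem~\ref{thm:offline} with $\eps=0.01$ gives the ratio.

For the converse, take a prime $p\in[\sqrt r/2,\sqrt r]$ and let $t=3k+9$. For large $r$ we have $t\le p$ and $r\le p^3$. Let $S_1,\dots,S_M\subseteq\mathbb F_p^2$ be the graphs of all $M=p^t$ polynomials of degree less than $t$, and let
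\[
N=\one-\conv\{\one_{S_a}:a\in[M]\},\qquad E=\mathbb F_p^2,\qquad\phi(x)=\bar x,\qquad w_a=\one_{S_a}/p .
\]
If $\bar x=\sum_b\lambda_b\one_{S_b}$ for a probability vector $\lambda$, then $\ip{w_a}{\phi(x)}\le\lambda_a+(t-1)/p$. At most $p$ indices have $\lambda_a>1/p$, so this is an $(M,p,t/p,0)$-packing. Apply Proposition~\ref{prop:objective} with $1/\delta=(p+1)p^3$, and apply Proposition~\ref{prop:constraint}. For $Q\le p^{3k}$ the last term of each bound is at most $1/p$, so both bounds are $O(t/p)=O(k/\sqrt r)$.
\end{proof}

\subsection{General Parts of Low Dimension}

A body of low dimension may have many vertices and facets. It nevertheless has a small cover, which we obtain from a volumetric spanner~\cite{HK,BMV}.

\begin{proposition}\label{prop:dimension}
If $N$ has affine dimension $d$, then $\rho_{2d+2}(N)\ge\frac12(2d+1)^{-2/3}$.
\end{proposition}
\begin{proof}
We may assume $N\ne\{\one\}$. Work in the linear span of the slack vectors, whose dimension is some $d'\le d+1$, and put $k=2d'-1$. Choose $v_1,\dots,v_k\in N$ maximizing the determinant of $B=\sum_a\bar v_a\bar v_a^{\top}$. Fix $q\in N$. Adding $\bar q$ to the family multiplies the determinant by $1+\bar q^{\top}B^{-1}\bar q$. The leverage scores of the resulting $2d'$ vectors add up to $d'$, so one of the vectors can be removed at a loss of a factor of at most $2$. By maximality, $\bar q^{\top}B^{-1}\bar q\le1$. Hence, the numbers $\beta_a=\bar v_a^{\top}B^{-1}\bar q$ satisfy $\bar q=\sum_a\beta_a\bar v_a$ and $\sum_a\beta_a^2\le1$.

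Let $c$ be the average of the points $v_a$, and let $H=\{a:\beta_a>k^{-1/3}\}$. Then $|H|\le k^{2/3}$ and $\bar q\le k^{2/3}\bar c+\sum_{a\in H}\bar v_a$. All coefficients on the right are at least $1$, so the inequality survives when each vector there is replaced by its minimum with $\bar q$. Thus, $\{c,v_1,\dots,v_k\}$ is a $\frac12k^{-2/3}$-cover.
\end{proof}

\subsection{What the Parameter $m$ Determines}

The parameter $m$ can be large merely because some coordinate is confined to a short interval near $1$. When every coordinate can reach $0$, it determines the approximability up to roughly a square.

\begin{proposition}\label{prop:m}
If every coordinate takes the value $0$ somewhere on $N$, then for every $Q\ge3$,
\[
1-m\ \le\ \rho_Q(N)\ \le\ 5\sqrt{(1-m)\ln Q}.
\]
\end{proposition}
\begin{proof}
The lower bound is in Observation~\ref{obs:basic}, and the assumption gives $1-m\ge1/n$. By the minimax theorem, there is a distribution $\pi$ over $[n]$ with $\E_{i\sim\pi}[\bar x_i]\le1-m$ for all $x\in N$. Draw $i_1,\dots,i_h$ independently from $\pi$. Let $q$ be the average of $h$ points of $N$, the $j$-th of which vanishes in coordinate $i_j$. Then $\bar q_{i_j}\ge1/h$ for all $j$.

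Let $C$ be a $\rho$-cover with at most $Q$ anchors, and put $X_c=\sum_j\min\{1,h\bar c_{i_j}\}$. Since $C$ covers $q$, some anchor has $X_c\ge\rho h$. Using $e^u\le1+2u$ on $[0,1]$, we get
\[
e^{\rho h}\le\sum_{c\in C}\E[e^{X_c}]\le Q\,e^{2h^2(1-m)} .
\]
So $\rho\le(\ln Q)/h+2h(1-m)$, and we take $h=\lceil\sqrt{\ln Q/(1-m)}\rceil$.
\end{proof}

By Theorem~\ref{thm:hard}, \emph{every} such general part limits algorithms with polynomially many queries to a ratio of $O(\sqrt{(1-m)\log n})$. Both ends of the range occur, up to the logarithm. The body in the proof of Theorem~\ref{thm:rank} and the simplex $\{x\in[0,1]^p:\sum_ix_i=p-1\}$ both have $1-m=1/p$. The first allows only the ratio $O(1/p)$, while the second allows $1/(12\sqrt p)$.

\section{Conclusion}

We have shown that the cost of the general part of a constraint is governed by its covers. For every body and every query budget, they determine the best ratio up to a factor of $4+\eps$, at a polynomial loss in the budget. Three questions remain open. The first is whether near-optimal covers of an explicitly given polytope can be computed efficiently. The second is the worst case for general parts of dimension $d$, where our bounds leave a gap between $d^{-2/3}$ and $d^{-1/2}$. The third is to find a similar characterization when $D$ is fixed as well.

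\end{document}
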